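# Linesearch algorithms with memory on rippled convex quadratics: upper and lower complexity bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** unconstrained optimization, Newton's method, memory, lower bounds

## Abstract

Gould, Lucidi, Roma and Toint (1998) proposed averaging the Taylor models of past iterations in Newton's method, expecting this to help when the objective has ripples. We measure the possible gain when the objective is a quadratic in $n\ge\kappa^2$ variables plus a periodic ripple of sufficiently small period. Its Hessian has eigenvalues in $[1,\kappa]$ and is evaluated at independent random phases of the ripple. In this setting their algorithm can need $\Omega(\kappa)$ iterations, as can its memoryless version. A variant with long memory and Armijo backtracking reaches relative accuracy $1/\kappa$, with probability at least one half, in

$$O\big(\min\{(\kappa\log n\,\log^2\kappa)^{1/3},\ \sqrt\kappa\,\log\kappa\}\big)$$

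iterations. We prove that no method that averages past models, using bounded coefficients, can improve on this by more than a constant factor.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n}f(x)$$

for a twice continuously differentiable $f$ with gradient $g$. At an iterate $x_k$, Newton's method searches towards the minimizer of

$$m_k(x)=f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\langle x-x_k,H_k(x-x_k)\rangle,$$

where $g_k=g(x_k)$ and $H_k$ is the local Hessian. A fine ripple can change $H_k$ drastically while hardly changing $f$ or $g$. For this reason, Gould, Lucidi, Roma and Toint (1998) replace $m_k$ by

$$m_k^{\rm M}=(1-\mu_k)m_k+\mu_km_{k-1}^{\rm M},\qquad \mu_0=0.\tag{1.1}$$

Writing $s_k=x_{k+1}-x_k$, they prove global convergence when

$$\mu_k\le\min[\bar\mu,\ \eta\|s_{k-1}\|^\tau]\tag{1.2}$$

for constants $\bar\mu<1$ and $\eta,\tau>0$. Their theory does not say whether memory helps on rippled functions, or by how much.

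We answer these questions for strongly convex quadratics with a fine periodic ripple that is met at random phases. Let the Hessian have eigenvalues in $[1,\kappa]$, and let $n\ge\kappa^2$ be polynomial in $\kappa$. Within the classes of methods defined in Section 2, the worst-case number of iterations needed for relative accuracy $1/\kappa$ is as follows.

| Restriction | Iterations of the best method | Result |
|---|---|---|
| $\mu_k\le\eta\Vert s_{k-1}\Vert^\tau$ and $f(x_k)\le f(x_0)$ | $\Omega(\kappa)$ | Theorem 4.4 |
| $\mu_k\le\bar\mu$ | $\Omega\big(\sqrt{(1-\bar\mu)\kappa/\log^3\kappa}\big)$ | Theorem 4.3 |
| none | $\Theta(\kappa^{1/3}\log\kappa)$ | Corollary 4.2 |

Memory can thus lower the exponent from one to one third, and no further. Both restrictions in (1.2) must be relaxed to obtain this gain.

The closest upper bounds concern the averaging of random Hessians. Na, Dereziński and Mahoney (2023) bound the global phase of such a method by order $\kappa^2$ plus a noise term, up to logarithms. Jiang, Dereziński and Mokhtari (2024) obtain a linear rate $1-\Omega(1/\kappa)$. Both papers allow more general objectives and noise than we do. It is also known that an average of $K$ samples preconditions a quadratic to condition number $O(1+\kappa\log n/K)$ (see Hendrikx et al., 2020). On an exact quadratic, the exponent $1/3$ can therefore be reached by first collecting Hessians and then running preconditioned conjugate gradients. Our contributions are the lower bounds, including the sharp dependence on $n$, and the proof that (1.1) attains the optimal order with a backtracking linesearch. Arjevani and Shamir (2017) prove related lower bounds for finite sums, where gradients too are available only one term at a time.

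Our upper bound treats (1.1) as an estimate sequence (Nesterov, 2004), as in the quadratic averaging of Drusvyatskiy, Fazel and Roy (2018). Here the models are not minorants of $f$, and are accurate only in expectation. Acceleration with a single exact linesearch per iteration appears in Drori and Taylor (2020). The lower bounds build on Chebyshev spectra (Nemirovsky, 1992), tridiagonal chains (Nesterov, 2004) and exponential weights (Combes and Thomas, 1973).

Section 2 describes the setting and the algorithm, whose complexity is bounded in Section 3. Section 4 contains the lower bounds, and Section 5 lists some remaining questions.

## 2 A linesearch algorithm with long memory

We call $f$ *rippled*, with period $h$, if

$$I\preceq\nabla^2f(x)\preceq\kappa I\quad\text{for all }x\tag{2.1}$$

and $\nabla^2f$ is $h$-periodic in each variable. Such a function is a quadratic plus a periodic term. We write $x_*$ for its minimizer and set $\Delta_k=f(x_k)-f(x_*)$. Throughout, $\kappa$ exceeds a sufficiently large absolute constant, $\log$ is the natural logarithm, and $\|v\|_B^2=\langle v,Bv\rangle$.

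Function values and gradients are exact. The ripple is met at a random phase, in the sense that

$$H_k=\nabla^2f(x_k+\xi_k),\tag{2.2}$$

where $\xi_k$ is uniform on $[0,h]^n$ and is drawn independently once $x_k$ is fixed. One may read (2.2) as a model of steps much longer than the period, or as a deliberate perturbation.

Let $g_k^{\rm M}$ and $H_k^{\rm M}$ be the gradient and Hessian of $m_k^{\rm M}$ at $x_k$. A *memory scheme* uses (1.1) and sets

$$d_k=-(H_k^{\rm M})^{-1}(g_k^{\rm M}+\sigma_kg_k),\qquad s_k=\alpha_kd_k,\tag{2.3}$$

with $\mu_k,\sigma_k,\alpha_k\in[0,1]$. It may also reset $g_k^{\rm M}$ to $g_k$ by adding a linear term to the model. The algorithm of Gould et al. (1998), with exact linear solves, is a memory scheme with $\sigma_k=0$. It never modifies the Hessian here, since $H_k^{\rm M}\succeq I$.

Our main lower bound covers a wider class. An *averaging method with bound $R$* takes steps

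$$s_k=-(H_k^{\rm M})^{-1}\Big(\sum_{i\le k}b_{ki}\,g_i+\sum_{i\le k,\ l<k}c_{kil}\,H_is_l\Big),\qquad |b_{ki}|,|c_{kil}|\le R,\tag{2.4}$$

where $H_k^{\rm M}$ is any convex combination of $H_0,\dots,H_k$. All weights and coefficients may depend on the past and on complete knowledge of $f$. Since $\nabla m_i(x_k)=g_i+H_i(s_i+\dots+s_{k-1})$, this includes searching towards the minimizer of any convex combination of past models, with $|\alpha_k|\le R$. It also includes Hessian averaging and momentum terms.

The following memory scheme will turn out to be optimal in this class.

**Linesearch algorithm with long memory**

**Step 0:** Given $x_0$ and $\theta\in(0,\frac1{10}]$, set $\mu=1-\theta$, $\sigma=\theta/\mu$ and $k=0$.

**Step 1:** Obtain $g_k$ and a fresh $H_k$. Form $m_k^{\rm M}$ by (1.1), with $\mu_k=\mu$ if $k\ge1$.

**Step 2:** Compute $d_k$ by (2.3) with $\sigma_k=\sigma$.

**Step 3:** If $\langle g_k,d_k\rangle\ge0$, set $\alpha_k=0$. Otherwise let $\alpha_k$ be the largest $\alpha\in\{1,\frac23,(\frac23)^2,\dots\}$ such that

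$$f(x_k+\alpha d_k)\le f(x_k)+\tfrac14\alpha\langle g_k,d_k\rangle.\tag{2.5}$$

**Step 4:** Set $x_{k+1}=x_k+\alpha_kd_k$, replace $k$ by $k+1$ and return to Step 1.

**End of algorithm**

This differs from the algorithm of Gould et al. in three ways. The weight is constant, and the newest gradient counts about twice in the direction. The linesearch uses the true slope and allows null steps. We count all iterations, including null ones, but not the function values used in Step 3.

## 3 Complexity theory

We first show that the averaged Hessian is unlikely to be very small in any direction. We then show that this makes a potential function contract in expectation.

### 3.1 The memory model

The upper bound needs only the following assumptions.

**AS0:** $f$ is twice continuously differentiable and satisfies (2.1).

**AS1:** There are a symmetric matrix $A$ and a number $\omega\ge0$ such that $\|g(y)-g(x)-A(y-x)\|\le\omega$ for all $x,y$.

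**AS2:** Each $H_k$ is independent of everything determined before it, including $x_k$. Moreover, $I\preceq H_k\preceq\kappa I$ and $\mathbb E H_k=A$.

The case $\omega=0$ is a quadratic with sampled Hessians. Integrating AS1 gives

$$\big|f(x+s)-f(x)-\langle g(x),s\rangle-\tfrac12\|s\|_A^2\big|\le\omega\|s\|.\tag{3.1}$$

**Lemma 3.1** *If $f$ is rippled and (2.2) holds, then AS0–AS2 hold with $\omega=\kappa h\sqrt n$, where $A$ is the mean of $\nabla^2f$ over a period cell. The points $x_k+\xi_k$, taken modulo $h\mathbf Z^n$, are independent and uniform.*

**Proof.** For a coordinate vector $e_j$, the map $x\mapsto g(x+he_j)-g(x)$ has zero derivative. Averaging over a cell shows that its constant value is $hAe_j$. Thus $g(x)-Ax$ is periodic. It is also $\kappa$-Lipschitz, which gives AS1. Conditionally on the past, $x_k+\xi_k$ is uniform modulo $h\mathbf Z^n$, and the remaining claims follow. □

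**Lemma 3.2** *Every memory scheme is an averaging method with bound 2. With $G_k=\max_{i\le k}\|g_i\|$, it satisfies*

$$\|g_k^{\rm M}\|\le G_k\quad\text{and}\quad\|g_k^{\rm M}-g_k\|\le2\mu_kG_k.$$

**Proof.** At $k=0$ and after a reset, $g_k^{\rm M}=g_k$. Otherwise (1.1) and (2.3) give

$$g_k^{\rm M}=(1-\mu_k)g_k+\mu_k\big[(1-\alpha_{k-1})g_{k-1}^{\rm M}-\alpha_{k-1}\sigma_{k-1}g_{k-1}\big].$$

By induction, both the bracket and $g_k^{\rm M}$ are combinations of $g_0,\dots,g_k$ whose absolute coefficients sum to at most one. All claims follow. □

We use the matrix Chernoff bound (Tropp, 2012). Let $X_i$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le\rho$ and $\sum\mathbb EX_i=I$. Then

$$\Pr\Big[\lambda_{\min}\Big(\sum X_i\Big)\le1-t\Big]\le n\,e^{-t^2/(2\rho)}\qquad(0\le t\le1).\tag{3.2}$$

For $1\times1$ matrices this is the usual Chernoff bound.

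Given an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, we choose

$$L=\log\frac{\kappa}{\epsilon\delta},\qquad \ell=\log\frac{n\kappa L}{\delta},\qquad \theta=\frac1{10}\max\Big\{\Big(\frac{\log\kappa}{\kappa\ell}\Big)^{1/3},\ \frac1{\sqrt\kappa}\Big\}.\tag{3.3}$$

Then $\kappa^{-1/2}\le10\theta\le\kappa^{-1/3}$. The rest of this section concerns the algorithm of Section 2 with this $\theta$, under AS0–AS2. Let $K=\lceil\theta^{-1}\log(1/\theta)\rceil$, and let $\mathcal G_k$ be the event

$$8\theta^2A\preceq H_k^{\rm M}.$$

**Lemma 3.3** *For each $k\ge K$, the event $\mathcal G_k$ fails with probability at most $ne^{-\ell}$.*

**Proof.** If $10\theta=\kappa^{-1/2}$, then $8\theta^2A\preceq I\preceq H_k^{\rm M}$ always. We may therefore assume that $\theta^3\kappa\ell=10^{-3}\log\kappa$.

Put $S=H_{k-K+1}+\dots+H_k$ and $W=KA+8\kappa\ell I$. Consider the $K$ matrices $W^{-1/2}H_iW^{-1/2}$, together with $\lceil8\ell\rceil$ equal parts of the constant matrix $8\kappa\ell W^{-1}$. Their means sum to $I$ and their norms are at most $1/(8\ell)$. By (3.2), except with probability $ne^{-\ell}$, we have $S+8\kappa\ell I\succeq\frac12W$, that is,

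$$KA\preceq2S+8\kappa\ell I.$$

Now $H_k^{\rm M}\succeq I$ and $H_k^{\rm M}\succeq\theta\mu^{K-1}S$, where $\mu^{K-1}\ge e^{-\theta(K-1)/\mu}\ge\theta^{10/9}$. Since $K\theta\ge\frac13\log\kappa\ge1$, we obtain

$$8\theta^2A\preceq\frac{16\theta^{8/9}+64\theta^3\kappa\ell}{K\theta}\,H_k^{\rm M}\preceq(16\theta^{8/9}+0.192)\,H_k^{\rm M}\preceq H_k^{\rm M}.\qquad\square$$

### 3.2 The upper bound

The constants in Step 3 ensure that a shortened step reaches the minimizer along the line, up to the ripple, without going too far beyond it.

**Lemma 3.4** *For every $k$,*

$$(1-\alpha_k)\langle g_{k+1},d_k\rangle\ge-3\omega\|d_k\|,\tag{3.4}$$

$$\|s_k\|_A^2\le6(\Delta_k-\Delta_{k+1})+2\omega\|s_k\|.\tag{3.5}$$

**Proof.** Both inequalities are immediate for a null step. For other steps, (3.1) and (2.5) give

$$\tfrac12\|s_k\|_A^2\le-\tfrac34\langle g_k,s_k\rangle+\omega\|s_k\|\le3(\Delta_k-\Delta_{k+1})+\omega\|s_k\|,$$

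which is (3.5).

Inequality (3.4) is trivial if $\alpha_k=1$. If $0<\alpha_k<1$, then $\frac32\alpha_k$ violates (2.5), and (3.1) yields

$$\langle g_k,d_k\rangle+\alpha_k\|d_k\|_A^2>-\tfrac43\omega\|d_k\|.$$

By AS1, the left side differs from $\langle g_{k+1},d_k\rangle$ by at most $\omega\|d_k\|$. □

Our potential is

$$\Phi_k=\Delta_k+m_k^{\rm M}(x_*)-\min m_k^{\rm M}\ \ge\ \Delta_k .$$

We write $\mathbb E_k$ for expectation given $H_0,\dots,H_k$. These matrices determine $x_{k+1}$.

**Lemma 3.5** *Suppose that $\Delta_0=1$ and $\omega\le1$. Then $\Phi_k\le3\kappa$ for all $k$, and on $\mathcal G_k$,*

$$\mathbb E_k\Phi_{k+1}\le\mu\Phi_k+18\,\theta\sqrt\kappa\,\omega.\tag{3.6}$$

**Proof.** The algorithm is monotone, so AS0 gives $\|x_i-x_*\|\le\sqrt2$ and $\|g_i\|\le\sqrt{2\kappa}$ for all $i$. Lemma 3.2 and $\sigma\le\frac19$ then give $\|d_i\|\le2\sqrt\kappa$. By convexity, $m_i(x_*)\le f(x_*)+\kappa$. Also $\min m_i\ge f(x_i)-\frac12\|g_i\|^2\ge f(x_*)-\kappa$. As $m_k^{\rm M}$ is a convex combination of the $m_i$, we have $\Phi_k\le1+2\kappa\le3\kappa$.

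Write $B=H_k^{\rm M}$ and let $z$ minimize $m_k^{\rm M}$. Dropping the nonnegative quadratic term of $m_{k+1}$ shows that

$$m_{k+1}^{\rm M}(x)\ge\mu\min m_k^{\rm M}+\tfrac\mu2\|x-z\|_B^2+\theta f(x_{k+1})+\theta\langle g_{k+1},x-x_{k+1}\rangle.$$

Minimizing over $x$, we get

$$\min m_{k+1}^{\rm M}\ge\mu\min m_k^{\rm M}+\theta f(x_{k+1})-T,\tag{3.7}$$

where

$$T=\frac{\theta^2}{2\mu}\|g_{k+1}\|_{B^{-1}}^2-\theta\langle g_{k+1},z-x_{k+1}\rangle.$$

By (2.3), $z-x_{k+1}=(1-\alpha_k)d_k+(\theta/\mu)B^{-1}g_k$. Using (3.4) and completing the square gives

$$T\le\frac{\theta^2}{2\mu}\|g_{k+1}-g_k\|_{B^{-1}}^2+6\theta\sqrt\kappa\,\omega.$$

On $\mathcal G_k$, AS1 and $B\succeq I$ imply

$$\|g_{k+1}-g_k\|_{B^{-1}}^2\le2\|As_k\|_{B^{-1}}^2+2\omega^2\le\frac{\|s_k\|_A^2}{4\theta^2}+2\omega^2.$$

We combine this with (3.5), $\|s_k\|\le2\sqrt2$ and $\mu\ge0.9$. Since $3/(4\mu)\le\mu$, the result is

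$$T\le\mu(\Delta_k-\Delta_{k+1})+\omega+6\theta\sqrt\kappa\,\omega.\tag{3.8}$$

On the other hand, (1.1) and (3.7) give

$$\Phi_{k+1}\le\mu\Phi_k-\mu(\Delta_k-\Delta_{k+1})+T+\theta\big[m_{k+1}(x_*)-f(x_*)\big].$$

By AS2 and (3.1), the conditional expectation of the last bracket is at most $\omega\|x_{k+1}-x_*\|\le\sqrt2\,\omega$. Inserting (3.8) and using $1\le10\theta\sqrt\kappa$ proves (3.6). □

**Theorem 3.6** *Assume AS0–AS2 with $\omega\le\frac{\epsilon\delta}{100}\sqrt{\Delta_0/\kappa}$, and choose $\theta$ by (3.3). With probability at least $1-\delta$, the linesearch algorithm with long memory satisfies $\Delta_N\le\epsilon\Delta_0$ for*

$$N=\Big\lceil20L\,\min\big\{(\kappa\ell/\log\kappa)^{1/3},\ \sqrt\kappa\big\}\Big\rceil.$$

**Proof.** The case $\Delta_0=0$ is trivial. Otherwise we replace $f(x)$ by $f(\sqrt{\Delta_0}\,x)/\Delta_0$, and so may assume that $\Delta_0=1$.

We have $N=\lceil2L/\theta\rceil\le21L\sqrt\kappa$. By Lemma 3.3, one of $\mathcal G_K,\dots,\mathcal G_{N-1}$ fails with probability at most $Nne^{-\ell}\le\delta/2$.

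Let $\chi_k$ be the indicator of $\mathcal G_K\cap\dots\cap\mathcal G_{k-1}$, with $\chi_K=1$. Since $\Phi_k\ge0$, Lemma 3.5 gives

$$\mathbb E[\chi_{k+1}\Phi_{k+1}]\le\mu\,\mathbb E[\chi_k\Phi_k]+18\theta\sqrt\kappa\,\omega\qquad(k\ge K).$$

Moreover, $\theta(N-K)\ge2L-\log(10\sqrt\kappa)-1\ge L+\log12$. Therefore

$$\mathbb E[\chi_N\Delta_N]\le3\kappa\,e^{-\theta(N-K)}+18\sqrt\kappa\,\omega\le\epsilon\delta/2.$$

By Markov's inequality, the probability that $\chi_N=1$ and $\Delta_N>\epsilon$ is at most $\delta/2$. □

## 4 Lower bounds

Throughout this section, $n\ge\kappa^2$ and the Hessians are given by (2.2). Each example is fixed before the method is chosen. We write $[x]_j$ for the $j$th coordinate of $x$. For $0<p<1$, let $\Psi_p$ be the 1-periodic function that has, in each period, one triangular peak of height 1 and base $p$, and is zero elsewhere. Its mean is $p/2$. We set $\Psi_0=0$.

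### 4.1 Arbitrary memory

The first example hides its curvature in narrow peaks. Variables whose peaks have been missed all have the same observed curvature, so the method acts on them through a single polynomial.

**Theorem 4.1** *Let $R\ge1$, and let $N$ be an integer with $1\le N\le\kappa/64$. There is a point $x_0$ and, for every sufficiently small $h$, a rippled function such that every averaging method with bound $R$ satisfies*

$$\min_{k\le N}\Delta_k\ \ge\ \frac{\Delta_0}4\exp\Big(-36\max\Big\{\frac N{\sqrt\kappa},\ \sqrt{\frac{N^3}{\kappa\log n}}\Big\}\Big)\tag{4.1}$$

*with probability at least $1-1/\kappa$. Moreover, $\Delta_0\to1$ as $h\to0$.*

**Proof.** Put

$$\Lambda=\frac\kappa{16}\min\Big\{1,\frac{\log n}N\Big\}\ge4.$$

Let $a_0,\dots,a_{2N}$ be the extremal points on $[1,\Lambda]$ of the Chebyshev polynomial of degree $2N$ for that interval. Let $\mathcal L_\nu$ be the Lagrange basis at these points, and set

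$$\Gamma=\sum_\nu|\mathcal L_\nu(0)|,\qquad w_\nu=|\mathcal L_\nu(0)|/\Gamma.$$

The signs of the $\mathcal L_\nu(0)$ alternate, so $\Gamma$ is the modulus of that Chebyshev polynomial at zero. Hence

$$\Gamma\le\Big(\frac{\sqrt\Lambda+1}{\sqrt\Lambda-1}\Big)^{2N}\le e^{4.5N/\sqrt\Lambda}.$$

If $Q$ has degree at most $2N$ and $Q(0)=1$, interpolation gives $1\le\Gamma\sum w_\nu|Q(a_\nu)|$. By the Cauchy–Schwarz inequality,

$$\sum_\nu w_\nu Q(a_\nu)^2\ge e^{-9N/\sqrt\Lambda}.\tag{4.2}$$

*The function.* Form $2N+1$ groups of $n_0=\lfloor n/(2N+1)\rfloor\ge\sqrt n$ variables. Let $f(x)=\sum_j\varphi_j([x]_j)$, where $\varphi_j(0)=\varphi_j'(0)=0$. For $j$ in group $\nu$, take

$$\varphi_j''(t)=1+(\kappa-1)\Psi_{p_\nu}(t/h),\qquad p_\nu=\frac{2(a_\nu-1)}{\kappa-1},\qquad[x_0]_j=\sqrt{\frac{2w_\nu}{n_0a_\nu}}.$$

Any remaining variables have $\varphi_j(t)=t^2/2$ and start at zero.

Note that $p_\nu\le2a_\nu/\kappa\le\frac18$. The function $f$ is rippled, each $\varphi_j$ is nonnegative, and $x_*=0$. In group $\nu$, the mean of $\varphi_j''$ is $a_\nu$, so

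$$|\varphi_j'(t)-a_\nu t|\le\kappa h.\tag{4.3}$$

In particular, $\Delta_0\to\sum w_\nu=1$ as $h\to0$.

*The hidden variables.* Call $j$ *hidden* if the $j$th diagonal entries of $H_0,\dots,H_{N-1}$ all equal 1. By Lemma 3.1, these events are independent for different $j$. In group $\nu$ they have probability $u_\nu=(1-p_\nu)^N$, which satisfies

$$u_\nu\ge e^{-4\Lambda N/\kappa}\ge n^{-1/4}\qquad\text{and}\qquad u_\nu\ge(1-a_\nu/\Lambda)^{2N}.\tag{4.4}$$

By the Chernoff bound, every group has at least $n_0u_\nu/2$ hidden variables, except with probability at most $(2N+1)e^{-n^{1/4}/8}\le1/\kappa$. We work on this event.

*The iterates.* All Hessians are diagonal. For a hidden variable and $k<N$, (2.4) reads

$$[s_k]_j=-\sum_ib_{ki}\,\varphi_j'([x_i]_j)-\sum_{i,l}c_{kil}[s_l]_j.$$

Keep the coefficients that the method actually used, and replace $\varphi_j'(t)$ by $at$. The resulting recurrence has solution $P_k(a)[x_0]_j$. Here $P_k$ is a polynomial of degree at most $k$, independent of $j$, with $P_k(0)=1$.

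The coefficients are bounded by $R$. Thus the values $P_k(a_\nu)$ are bounded, and (4.3) gives, for hidden $j$ in group $\nu$,

$$[x_k]_j=P_k(a_\nu)[x_0]_j+O(h).$$

Both statements are uniform over all methods and all $k\le N$. Summing over the hidden variables, we obtain as $h\to0$

$$\Delta_k\ge\tfrac12\sum_\nu w_\nu u_\nu P_k(a_\nu)^2-o(1).$$

Now use the second bound in (4.4), and apply (4.2) to $Q(a)=P_k(a)(1-a/\Lambda)^N$. This gives $\Delta_k\ge\frac12e^{-9N/\sqrt\Lambda}-o(1)$, which implies (4.1) for small $h$. □

**Corollary 4.2** *Fix $R\ge2$, and consider rippled problems with $n\ge\kappa^2$ and $h\le\frac1{200}\sqrt{\Delta_0/(n\kappa^5)}$. Let $N_*$ be the least $N$ for which some averaging method with bound $R$ achieves $\min_{k\le N}\Delta_k\le\Delta_0/\kappa$, with probability at least $\frac12$, on each such problem. Then, with absolute constants,*

$$N_*=\Theta\big(\min\{(\kappa\log n\,\log^2\kappa)^{1/3},\ \sqrt\kappa\,\log\kappa\}\big).$$

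*The algorithm of Section 2 attains this order.*

**Proof.** For the upper bound, use Lemmas 3.1 and 3.2 and Theorem 3.6 with $\epsilon=1/\kappa$ and $\delta=\frac12$. Then $L=O(\log\kappa)$ and $\ell=O(\log n)$.

For the lower bound, let $N$ be the integer part of $1/72$ times the displayed minimum. The right side of (4.1) is then at least $\Delta_0/(4\sqrt\kappa)>\Delta_0/\kappa$. □

### 4.2 Bounded memory weights

The second example concerns the first restriction in (1.2). Its variables form a chain, and a short memory leaves many links nearly invisible at each iteration.

**Theorem 4.3** *Let $\bar\mu\in[0,1)$ and $x_0=0$. For every sufficiently small $h$, there is a rippled function with the following property. Consider any averaging method with bound $\kappa$ that uses $H_k^{\rm M}=(1-\mu_k)H_k+\mu_kH_{k-1}^{\rm M}$ with $0\le\mu_k\le\bar\mu$. With probability at least $1-1/\kappa$,*

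$$\Delta_k\ge\Delta_0/10\qquad\text{for all }k\le N=\Big\lfloor10^{-3}\sqrt{(1-\bar\mu)\kappa/\log^3\kappa}\Big\rfloor.$$

**Proof.** We may assume that $N\ge1$. It suffices to use $n'=\lfloor\kappa\rfloor$ variables, since additional terms $[x]_j^2/2$ leave their variables at zero.

*The function.* Set $K=\lceil6\log\kappa/(1-\bar\mu)\rceil$ and $p=1/(2K)$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\frac14(\kappa-1)\Psi_p(t/h)$. The mean of $\varphi''$ is

$$a=\frac{\kappa-1}{16K}\ge\frac{(1-\bar\mu)\kappa}{121\log\kappa}.\tag{4.5}$$

Let $\zeta\in(0,1)$ solve $a(1-\zeta)^2=\zeta$, and put

$$f(x)=\tfrac12\|x\|^2+\sum_{j<n'}\varphi([x]_j-[x]_{j+1})+\tfrac12a(1-\zeta)[x]_{n'}^2-[x]_1.$$

The Hessian is periodic and tridiagonal, dominates $I$, and has absolute row sums at most $\kappa$. Hence $f$ is rippled.

Replacing $\varphi(t)$ by $at^2/2$ gives a quadratic whose minimizer is $[y]_j=(1-\zeta)\zeta^{j-1}$, as substitution shows. Since $|\varphi'(t)-at|\le\kappa h$,

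$$x_*\to y\quad\text{and}\quad\Delta_0\to\tfrac12(1-\zeta)\qquad\text{as }h\to0.\tag{4.6}$$

*Weak links.* Call link $j$ *weak* at iteration $k$ if the $(j,j+1)$ entry of $H_i$ vanishes whenever $\max(0,k-K+1)\le i\le k$. The corresponding entry of $H_k^{\rm M}$ then has modulus at most $\kappa\bar\mu^K\le\kappa^{-5}$.

Successive differences of independent uniform phases are independent and uniform modulo $h$. For fixed $k$, the links are therefore weak independently, each with probability at least $1-Kp=\frac12$. Let $r=\lceil4\log_2\kappa\rceil$. Except with probability $Nn'2^{-r}\le1/\kappa$, every $r$ consecutive links include a weak one, at every $k<N$. We work on this event.

Write $H_k^{\rm M}=D+W$, where $W$ collects the terms belonging to weak links. Then $D\succeq I$ is block diagonal, with blocks of at most $r$ consecutive variables. The absolute row sums of $W$ are at most $4\kappa^{-5}$.

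*Propagation along the chain.* Define $\|x\|_\circ^2=\sum_j4^{j-1}[x]_j^2$, and use the induced matrix norm. A symmetric tridiagonal matrix with absolute row sums at most $\rho$ has norm at most $2\rho$. Thus $\|W\|_\circ\le8\kappa^{-5}$, while $\|D^{-1}\|_\circ\le2^{r-1}\le\kappa^4$. A Neumann series gives

$$\|(H_k^{\rm M})^{-1}\|_\circ\le2\kappa^4.$$

Let $X_k=\max\{1,\|x_0\|_\circ,\dots,\|x_k\|_\circ\}$. Because $g(0)=-e_1$ and $\|\nabla^2f\|_\circ\le2\kappa$, each vector $g_i$ or $H_is_l$ in (2.4) has norm at most $4\kappa X_k$. There are $(k+1)^2\le\kappa$ of these vectors. Hence $X_{k+1}\le(1+8\kappa^7)X_k\le\kappa^8X_k$.

Put $J=\lceil9N\log_2\kappa\rceil$. For $k\le N$, the coordinates of $x_k$ beyond the $J$th therefore have Euclidean norm at most $2^{-J}\kappa^{8N}\le1/\kappa$.

By (4.5), $J\le\sqrt a/4$. In particular $a\ge16$, and the equation for $\zeta$ gives $\kappa^{-1/2}\le1-\zeta\le a^{-1/2}$. It follows that $\zeta^{2J}\ge\frac12$ and $\zeta^{2n'}\le\frac1{10}$, so

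$$\sum_{j>J}[y]_j^2=\frac{1-\zeta}{1+\zeta}\big(\zeta^{2J}-\zeta^{2n'}\big)\ge\frac{1-\zeta}5.$$

Consequently $\|x_k-y\|^2\ge(1-\zeta)/6$. Since $\Delta_k\ge\frac12\|x_k-x_*\|^2$, the result follows from (4.6). □

To achieve the exponent $1/3$, the memory length $1/(1-\bar\mu)$ must therefore be at least $\kappa^{1/3}$, up to logarithms. In polynomial dimension, this is the length chosen in (3.3).

### 4.3 Weights tied to the steplength

The second restriction in (1.2) switches memory off near the solution, even when the ripple is much finer than the steps.

**Theorem 4.4** *Let $\eta,\tau>0$. There is a point $x_0$ and, for every sufficiently small $h$, a rippled function with the following property. Consider any memory scheme that maintains $\mu_k\le\eta\|s_{k-1}\|^\tau$ and $f(x_k)\le f(x_0)$. With probability at least $1-1/\kappa$,*

$$\Delta_k\ge\Delta_0/10\qquad\text{for all }k\le N=\lfloor\kappa/200\rfloor.$$

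**Proof.** Choose a continuous 1-periodic function $\psi$ with values in $[1,\kappa]$. Let it equal 1 on a fraction $1/\kappa$ of each period, and $\kappa$ on a fraction $1-2/\kappa$. Its mean $a$ lies in $[\kappa-2,\kappa]$. Put $f(x)=\sum_j\varphi([x]_j)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\psi(t/h)$. Then $x_*=0$ and $A=aI$.

Let $x_0\ne0$ have equal coordinates and satisfy $\eta(3\|x_0\|)^\tau\le\kappa^{-5}$. Take $h$ so small that $\omega\le\kappa^{-3}\|x_0\|$. By (3.1),

$$\big|f(x)-\tfrac a2\|x\|^2\big|\le\omega\|x\|.\tag{4.7}$$

The condition $f(x_k)\le f(x_0)$ thus gives $\|x_k\|\le1.1\|x_0\|$. Hence $\mu_k\le\kappa^{-5}$ and $G_k\le1.1\kappa\|x_0\|$. Also $\|(H_k^{\rm M})^{-1}-H_k^{-1}\|\le\kappa\mu_k$. Together with Lemma 3.2 and AS1, these bounds give

$$x_{k+1}=(I-\kappa t_kH_k^{-1})x_k+v_k,\qquad\|v_k\|\le\kappa^{-2}\|x_0\|,\tag{4.8}$$

where $t_k=\alpha_k(1+\sigma_k)a/\kappa\in[0,2]$.

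*Two kinds of variables.* Let $\mathcal J$ contain the variables whose diagonal entries in $H_0,\dots,H_{N-1}$ all equal $\kappa$. For $l<N$, let $\mathcal J_l$ contain those whose entry is 1 in $H_l$ and $\kappa$ in the others. A variable belongs to $\mathcal J$ with probability at least $\frac34$, and to $\mathcal J_l$ with probability at least $3/(4\kappa)$. By the Chernoff bound,

$$|\mathcal J|\ge n/2\quad\text{and}\quad|\mathcal J_l|\ge n/(2\kappa)\quad\text{for all }l<N,$$

except with probability $(N+1)e^{-\kappa/24}\le1/\kappa$. We work on this event.

Let $y_k$ solve (4.8) with the same $t_k$ and with $v_k=0$, restricted to the union of these sets. Each of its coordinates is multiplied by $1-t_k\in[-1,1]$ at every iteration but at most one. The exceptional factor has modulus at most $2\kappa$. For $k\le N$, the vector $y_k$ therefore differs from the restriction of $x_k$ by at most

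$$2\kappa N\kappa^{-2}\|x_0\|\le\|x_0\|/100.$$

In particular, $\|y_k\|^2\le2\|x_0\|^2$.

*The steps must be short.* Put $\pi_k=\prod_{i<k}(1-t_i)$, and suppose that $k\le N$ is the first index with $\pi_k<\frac12$. Then $1-t_i\in[\frac12,1]$ for $i<k-1$.

For $l<k-1$ and $j\in\mathcal J_l$, it follows that

$$|[y_{k-1}]_j|\ge\tfrac12|1-\kappa t_l|\,|[x_0]_j|.$$

For $l=k-1$, the same inequality holds with $y_k$ in place of $y_{k-1}$. The bounds on $\|y_{k-1}\|$, $\|y_k\|$ and $|\mathcal J_l|$ now give

$$\sum_{l<k}(1-\kappa t_l)^2\le32\kappa.$$

By the Cauchy–Schwarz inequality,

$$\sum_{l<k}t_l\le\frac{k+\sqrt{32\kappa k}}\kappa\le0.405.$$

Thus $\pi_k\ge1-\sum_{l<k}t_l>\frac12$, a contradiction.

Hence $\pi_k\ge\frac12$ for all $k\le N$. The variables in $\mathcal J$ then give $\|x_k\|\ge(8^{-1/2}-0.01)\|x_0\|>\|x_0\|/3$, and (4.7) completes the proof. □

The non-monotone linesearch of Gould et al. (1998) ensures that $\alpha_k\le1$ and $f(x_k)\le f(x_0)$. Theorem 4.4 therefore applies to their algorithm with Hessians (2.2), for every choice of its parameters. It also applies to the memoryless case $\mu_k=0$.

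## 5 Conclusion and perspectives

For convex quadratics with fine periodic ripples met at random phases, memory gives a provable gain. At accuracy $1/\kappa$ and in polynomial dimension $n\ge\kappa^2$, it reduces the worst case from at least order $\kappa$ iterations to order $\kappa^{1/3}\log\kappa$. No averaging method with bounded coefficients does better.

Several questions remain. Our bounds match at accuracy $1/\kappa$, but not at every accuracy. The weight in (3.3) uses a bound on $\kappa$, and an adaptive rule would be preferable. The proof of Theorem 4.1 may require a period that is exponentially small in $N$, whereas a polynomially small period suffices for Theorem 3.6. We also do not know whether the upper bound survives with $\sigma=0$, or when the ripple is added to a general strongly convex function.

## References

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *International Conference on Machine Learning*, 2017. arXiv:1611.04982.

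J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, **34**, 251–270, 1973.

Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, **184**, 183–220, 2020.

D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, **28**, 251–271, 2018.

N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. A linesearch algorithm with memory for unconstrained optimization. Report 98/03, 1998.

H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *International Conference on Machine Learning*, 2020.

R. Jiang, M. Dereziński and A. Mokhtari. Stochastic Newton proximal extragradient method. arXiv:2406.01478, 2024.

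S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Mathematical Programming*, **201**, 473–520, 2023.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, **8**, 153–175, 1992.

Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434, 2012.
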